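# On exponential moments and the error of approximate inference in layered networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the error bound of Nguyen and Jordan for the MF(k) approximation in layered Bayesian networks with generalized linear conditionals. A single exponential moment estimate, carried from layer to layer by the inequality of arithmetic and geometric means, replaces their large deviation analysis. The argument treats bounded and unbounded variables together. It also removes the logarithmic factors: with $N$ nodes per layer, the error is $O(N^{-(k+1)/2})$ at every fixed depth.

## 1 Introduction

Exact inference is generally out of reach in a Bayesian network whose nodes have many parents. If each of the $N$ parents has a weight of order $1/N$, however, their weighted sum is nearly deterministic, and expanding about its typical value gives approximations with provable accuracy.

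Kearns and Saul (1998, 1999) developed this idea for binary networks and obtained an error of $O(\sqrt{\ln N/N})$. Ng and Jordan (2000) used a Taylor expansion of order $k$ to reach $O(N^{-(k+1)/2})$ for two layers. Nguyen and Jordan (2003) extended the expansion, called MF(k), to any fixed depth and to exponential family variables. Their main result (Theorem 5) bounds its error by $O(((\ln N)^3/N)^{(k+1)/2})$ in general and by $O((\ln N/N)^{(k+1)/2})$ for bounded variables.

Theirs is the only proof of this result that we know. It combines Hoeffding's inequality with a tail bound for exponential families by truncating the variables at an optimized level. It then propagates shrinking confidence intervals and their failure probabilities through the network, and bounds the Taylor remainder by its worst value on those intervals.

In this paper we bound the remainder in expectation. The one probabilistic estimate needed comes directly from the form of an exponential family density, so Hoeffding's inequality, the tail bound, the optimized truncation and the propagation of failure probabilities all drop out. For the same algorithm we obtain the error $O(N^{-(k+1)/2})$, which implies both of the bounds above. The original derivation treats conditional expectations as bounded on its exceptional event. We make this assumption explicit, relax it, and show that it cannot simply be omitted.

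The ingredients have precedents. Conditioning one layer at a time is due to Kearns and Saul, and the recursive expansion is that of Nguyen and Jordan. Multiplying moment generating functions is the first step of Chernoff's method, and averaging the remainder is the classical delta method for moments (see Oehlert, 1992). For mean field particle systems, Del Moral and Rio (2011) prove exponential concentration at scale $N^{-1/2}$, and Gast, Latella and Massink (2018) obtain a $1/N$ correction by Taylor expansion and induction on time. Their particles interact through a common empirical measure, whereas here each node has its own weights. Wu et al. (2026) analyze a related propagation of cumulants in perceptrons with random weights of order $N^{-1/2}$. No result of these papers is used below.

Section 2 records two properties of generalized linear models, and Section 3 describes one step of the delta method. Section 4 proves the error bound. Section 5 gives two examples that mark its limits, and Section 6 concludes.

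## 2 Generalized linear models

In a generalized linear model, a real response $Y$ depends on its inputs through $\eta=\sum_j\theta_jX_j$. Its conditional density is
$$h(y,\phi)\exp\frac{\psi y-A(\psi)}{\phi},$$
where the natural parameter $\psi=\psi(\eta)$ is determined by the response function $f(\eta)=E[Y\mid\eta]=A'(\psi)$. We do not require $f$ to be canonical.

Fix $k\ge1$. Let $J$ be a compact interval on which $f$ is $C^{k+1}$ and $\psi$ lies in the interior of the natural parameter space. In that interior $A$ is smooth and $A''>0$, so $\psi=(A')^{-1}\circ f$ is also $C^{k+1}$. Integrating the density gives
$$E[e^{tY}\mid\eta]=\exp\frac{A(\psi+\phi t)-A(\psi)}{\phi}.$$
Differentiating at $t=0$, and expanding $A$ to second order, give respectively:

**(a)** For each $r$, the moment $E[Y^r\mid\eta]$ is given by a $C^{k+1}$ function on $J$.

**(b)** There are $K,t_0>0$ such that $E[e^{t(Y-f(\eta))}\mid\eta]\le e^{Kt^2}$ whenever $\eta\in J$ and $|t|\le t_0$.

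We use nothing else about the conditional distributions. For $Y\in\{0,1\}$, both properties need only $f\in C^{k+1}(J)$: every positive moment equals $f$, and the second derivative in $t$ of the log moment generating function is a variance, at most $1/4$. Thus noisy-OR nodes are covered even at $\eta=0$.

## 3 Higher order expansion

Let $Y_1,\dots,Y_m$ be conditionally independent responses to $X=(X_1,\dots,X_N)$, with $\eta_i=\sum_j\theta_{ij}X_j$ and $|\theta_{ij}|\le\tau/N$. Given numbers $p_j$, put
$$\mu_i=\sum_j\theta_{ij}p_j,\qquad \beta_i=\eta_i-\mu_i=\sum_j\theta_{ij}(X_j-p_j),$$
and suppose that each $\mu_i\in J$.

Consider a monomial $Q=\prod_{i=1}^m(Y_i-q_i)^{r_i}$, where $m$, the exponents and the constants $q_i$ are bounded independently of $N$. Then $F=E[Q\mid X]$ is a function of $(\eta_1,\dots,\eta_m)$. Let $T$ be its Taylor polynomial of order $k$ at $(\mu_1,\dots,\mu_m)$.

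**Lemma 1** *The polynomial $T$ has coefficients $O(1)$ in the variables $\beta_i$, and $|F-T|=O(\sum_i|\beta_i|^{k+1})$ when all $\eta_i\in J$. In the variables $X_j-p_j$, it has degree at most $k$, and the absolute values of its coefficients sum to $O(1)$.*

**Proof:** We have $F=\prod_iE[(Y_i-q_i)^{r_i}\mid\eta_i]$. By (a), its derivatives up to order $k+1$ are bounded on $J^m$, so Taylor's theorem gives the first sentence. For the second, a product of $s\le k$ of the $\beta_i$ expands into monomials whose absolute coefficients sum to at most $\tau^s$. ■

## 4 Approximate inference in layered networks

The network has nodes $X_i^l$, for $1\le i\le N$ and $1\le l\le L$. Given the earlier layers, the nodes of layer $l\ge2$ are independent responses with
$$\eta_i^l=\sum_j\theta_{ij}^{l-1}X_j^{l-1},\qquad|\theta_{ij}^{l-1}|\le\tau/N.$$
The input nodes are independent, with deterministic bounded parameters $\eta_i^1=\mu_i^1$. We write one $f$ and one $J$ throughout, but the proof is unchanged if nodes use different models from a fixed finite list.

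The quantities $L$, $k$ and $\tau$ are fixed as $N\to\infty$. All $O(\cdot)$ bounds are uniform in the weights and node indices.

### 4.1 Stage 1: Concentration about the expansion points

The algorithm of Nguyen and Jordan first chooses expansion points $\mu_i^l$. It starts from $p_i^1=EX_i^1$ and $\Delta_i^1=0$. For $l\ge2$, with a constant $\gamma>0$, it sets
$$\mu_i^l=\sum_j\theta_{ij}^{l-1}p_j^{l-1},\qquad \epsilon_i^l=\sum_j|\theta_{ij}^{l-1}|\Delta_j^{l-1}+\tau\sqrt{(\gamma\ln N)^3/N},$$
and takes $p_i^l$ and $\Delta_i^l$ to be the midpoint and half-length of $f([\mu_i^l-\epsilon_i^l,\mu_i^l+\epsilon_i^l])$.

We take $J$ to contain every interval $[\mu_i^l-\rho,\mu_i^l+\rho]$, for some fixed $\rho>0$. When $f$ has bounded derivatives on compact subsets of the line, as they assume, this is possible because the updates are bounded layer by layer. When $f$ has a smaller domain, it means that the expansion points must stay away from the boundary.

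All we need from these updates is
$$p_i^l=f(\mu_i^l)+O(N^{-1/2}).\tag{1}$$
To see this, note that $f$ is Lipschitz on $J$, so by induction on $l$ both $\epsilon_i^l$ and $\Delta_i^l$ are $O(N^{-1/4})$. On $[\mu_i^l-\epsilon_i^l,\mu_i^l+\epsilon_i^l]$, the function $f$ is therefore within $O(N^{-1/2})$ of its tangent at $\mu_i^l$, and the range of that tangent has midpoint $f(\mu_i^l)$.

Write $\beta_i^l=\eta_i^l-\mu_i^l$. Let $\chi_l$ be the indicator that $\eta_j^s\in J$ for all $j$ and all $s\le l$. Thus $1=\chi_0=\chi_1\ge\chi_2\ge\cdots$, and $\chi_l$ is determined by the layers before $l$.

**Proposition 2** *For every fixed $\lambda>0$ and all $i,l$,*
$$E\big[\chi_{l-1}\,e^{\lambda\sqrt N|\beta_i^l|}\big]=O(1).$$

**Proof:** For $l=1$ we have $\beta_i^1=0$. Assume the claim for layer $l$ and every $\lambda$. Fix $i$, $\lambda$ and a sign, and put $t_j=\pm\lambda\sqrt N\theta_{ij}^l$. Then $|t_j|\le\lambda\tau/\sqrt N\le t_0$ for large $N$. When $\chi_l=1$, property (b), equation (1) and the Lipschitz bound on $f$ give a constant $c=c(\lambda)$ such that
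$$E\big[e^{t_j(X_j^l-p_j^l)}\mid\eta_j^l\big]\le\exp\big\{Kt_j^2+|t_j|\,|f(\eta_j^l)-p_j^l|\big\}\le\exp\Big\{\frac cN\big(1+\sqrt N|\beta_j^l|\big)\Big\}.$$
The $X_j^l$ are independent given the earlier layers, so we may multiply these bounds over $j$. The inequality of arithmetic and geometric means then yields
$$E\big[\chi_l\,e^{\pm\lambda\sqrt N\beta_i^{l+1}}\big]\le e^c\,E\Big[\chi_l\prod_{j=1}^N\big(e^{c\sqrt N|\beta_j^l|}\big)^{1/N}\Big]\le\frac{e^c}N\sum_{j=1}^NE\big[\chi_{l-1}\,e^{c\sqrt N|\beta_j^l|}\big]=O(1).$$
Adding the bounds for the two signs completes the induction. ■

Since $x^r\le r!\,e^x$ for $x\ge0$, we obtain for each fixed integer $r\ge0$
$$E\big[\chi_{l-1}|\beta_i^l|^r\big]=O(N^{-r/2}).\tag{2}$$
Considering the first layer in which some $\eta_i^l$ leaves $J$, and using Markov's inequality with $\lambda=2/\rho$, we also obtain
$$P(\chi_L=0)\le\sum_{l,i}P\big(\chi_{l-1}=1,\ |\beta_i^l|>\rho\big)=O(Ne^{-2\sqrt N})=O(e^{-\sqrt N}).\tag{3}$$

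### 4.2 Stage 2: The error of the recursive delta method

Write $M_l(Q)$ for the MF(k) estimate of $EQ$, where $Q$ is a polynomial in the nodes of layer $l$. Input moments are computed exactly, so $M_1(Q)=EQ$. For $l\ge2$, the algorithm replaces $F=E[Q\mid X^{l-1}]$ by its Taylor polynomial $T$ of order $k$ at the points $\mu_i^l$, and sets
$$M_l(Q)=M_{l-1}(T).$$
Each $M_l$ is linear.

**Theorem 3** *Let $Q$ be a fixed polynomial in a fixed number of output nodes, such as $X_1^L\cdots X_m^L$, with finite expectation. Suppose that $E[Q\mid X^{L-1}]$ is $O(1)$, or merely that its second moment grows at most polynomially in $N$. Then*
$$|EQ-M_L(Q)|=O(N^{-(k+1)/2}).$$

**Proof:** We show by induction on $l$ that, for every fixed $d$,
$$E[\chi_lQ]-M_l(Q)=O(N^{-(k+1)/2})\tag{4}$$
uniformly over monomials $Q$ of degree at most $d$ in the variables $X_j^l-p_j^l$. For $l=1$ the left side is zero. For $l\ge2$ we have $E[\chi_lQ]=E[\chi_lF]$, so the left side equals
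$$E[\chi_l(F-T)]\;-\;E[(\chi_{l-1}-\chi_l)T]\;+\;\big(E[\chi_{l-1}T]-M_{l-1}(T)\big).$$

- The first term is $O(N^{-(k+1)/2})$, by the remainder bound in Lemma 1 and (2).
- The second has absolute value at most $P(\chi_L=0)^{1/2}E[\chi_{l-1}T^2]^{1/2}$ by Cauchy–Schwarz. This is $O(e^{-\sqrt N/2})$ by Lemma 1, (2) and (3).
- The third is $O(N^{-(k+1)/2})$ by the induction hypothesis with $d=k$, because the absolute coefficients of $T$ in the variables $X_j^{l-1}-p_j^{l-1}$ sum to $O(1)$.

This proves (4). The $p_j^L$ are bounded, so by linearity (4) also holds for the polynomial $Q$ in the statement. Finally,
$$|EQ-E[\chi_LQ]|=|E[(1-\chi_L)F]|\le P(\chi_L=0)^{1/2}(EF^2)^{1/2},\tag{5}$$
which by (3) decays faster than any power of $N$. ■

The hypothesis on $E[Q\mid X^{L-1}]$ is automatic for bounded variables, and in particular for the marginal probabilities of a binary network. It is also automatic if every conditional absolute moment grows at most polynomially in $|\eta|$, as in linear Gaussian networks. In that case $\|\eta_i^{l+1}\|_r\le\tau\max_j\|X_j^l\|_r$ bounds all moments, layer by layer.

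Nguyen and Jordan invoke their boundedness assumption just before their Theorem 5. They use it to bound the error by $O(1)$ on the event $B$ that some $|\beta_i^l|$, $l\ge2$, exceeds $\epsilon_i^l$. Our proof also applies if this is read as assuming only $E[Q\mid B]=O(1)$, since just (5) needs to be replaced. For large $N$ we have $\{\chi_L=0\}\subseteq B$, and $\chi_LF$ is bounded by (a), so
$$E[(1-\chi_L)F]=E[1_BF]-E[1_B\chi_LF]=O(P(B)).$$
The argument for (3), with $\lambda=1$ and $\epsilon_i^l$ in place of $\rho$, gives $P(B)=O(Ne^{-\tau(\gamma\ln N)^{3/2}})$. This again decays faster than any power of $N$.

## 5 Examples

The following examples are not needed for the proof.

**The rate is attained for odd $k$.** Take two layers, standard Gaussian inputs, weights $1/N$, and a Poisson output with $f(\eta)=e^\eta$. Then $\eta$ is Gaussian with mean $0$ and variance $1/N$. The output has mean $e^{1/(2N)}$, while MF(k) returns $\sum_{0\le s\le k/2}(2N)^{-s}/s!$. For odd $k$, the difference has order exactly $N^{-(k+1)/2}$.

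**Bounded unconditional means are not enough.** Take three layers of Poisson nodes with $f(\eta)=e^\eta$ and inputs of mean $1$. For $0\le t\le2$, set
$$\eta_1^2=X_1^1/N,\qquad\eta_2^2=2X_1^1/N,\qquad\eta_1^3=(X_1^2-tX_2^2)/N,$$
where superscripts denote layers and all other weights are zero. With $U=e^{X_1^1/N}$, $a=e^{1/N}-1$ and $b=1-e^{-t/N}$, we have
$$EX_1^3=g(t):=E\exp(aU-bU^2).$$

For $t>0$ the exponent is at most $a^2/(4b)$. Hence $g$ is continuous on $(0,2]$, and $g(2)<2$ for large $N$. As $t\downarrow0$, monotone convergence gives
$$g(t)\to\sum_{s\ge0}\frac{e^{-1}}{s!}\exp(ae^{s/N})=\infty.$$
We can therefore choose $t=t_N$ so that $EX_1^3=2$. For large $N$, every node then has its mean in $[1,2]$.

On the other hand, $E|\eta_1^3|=O(1/N)$, so $E[\chi_3X_1^3]=E[\chi_3e^{\eta_1^3}]\to1$ by (3) and bounded convergence. Equation (4), which did not use the hypothesis of Theorem 3, gives $M_3(X_1^3)\to1$. The error thus tends to $1$ for every $k$. Some control of the exceptional event is therefore needed, both here and in the original theorem.

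## 6 Conclusions

The error bound for MF(k) follows from two short inductions over the layers. The first shows that each weighted sum fluctuates on the scale $N^{-1/2}$. The second shows that each layer adds one averaged Taylor remainder and multiplies the earlier errors by a bounded factor. Together they give, at every fixed depth, the rate that Ng and Jordan obtained for two layers.

Because stage 1 enters the estimates only through (1), Theorem 3 also holds for the plain forward pass $p_i^l=f(\mu_i^l)$. The intervals of that stage can thus be removed from the algorithm as well.

## References

P. Del Moral and E. Rio, Concentration inequalities for mean field particle models. *Annals of Applied Probability*, 21(3), 1017–1052, 2011.

N. Gast, D. Latella and M. Massink, A refined mean field approximation of synchronous discrete-time population models. arXiv:1807.08585, 2018.

M. J. Kearns and L. K. Saul, Large deviation methods for approximate probabilistic inference. In *Proc. UAI*, 1998.

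M. J. Kearns and L. K. Saul, Inference in multilayer networks via large deviation bounds. *NIPS 11*, 260–266, 1999.

A. Y. Ng and M. I. Jordan, Approximate inference algorithms for two-layer Bayesian networks. *NIPS 12*, 533–539, 2000.

X. Nguyen and M. I. Jordan, On the concentration of expectation and approximate inference in layered networks. *NIPS 16*, 2003.

G. W. Oehlert, A note on the delta method. *The American Statistician*, 46(1), 27–29, 1992.

W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton and P. Christiano, Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.
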